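# On the optimal size of relaxations in two-parameter robust semidefinite programming

Claude

*Autonomous unpublished manuscript*

**Abstract**

A linear matrix inequality depending polynomially on one parameter in an interval can be rewritten exactly as a standard semidefinite program, by the Kalman-Yakubovich-Popov lemma. We determine the cost of a second parameter. For fixed matrix order and degree, and any $\eta>0$, positiveness on a square can be certified up to a margin $\varepsilon$ by a linear matrix inequality of order $O(\varepsilon^{-1/3-\eta})$. Conversely, if the matrix order is large enough in terms of $\eta$, every semidefinite relaxation with this accuracy has order $\Omega(\varepsilon^{-1/3+\eta})$. This holds already for quadratic dependence on the parameters, and for any number of auxiliary variables. The optimal exponent for the class of two-parameter problems is therefore $1/3$. The upper bound rests on a factorization theorem for positive semidefinite polynomial matrices in two variables, in which the factor has a uniformly bounded Lipschitz constant.

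Keywords: robust semidefinite programming, Kalman-Yakubovich-Popov lemma, spectrahedral shadows, spectral factorization

AMS subject classifications: 90C22, 90C31, 14P10, 47A68

## 1 Introduction

In robust semidefinite programming [3], a linear matrix inequality (LMI) has to hold for all values of some uncertain parameters. Suppose that the dependence is polynomial and that the parameters range over a box. A single parameter can then be eliminated without loss, by the Kalman-Yakubovich-Popov (KYP) lemma [19]. With two parameters, no exact semidefinite reformulation exists in general, as follows from the work of Scheiderer [20]. One must accept a margin $\varepsilon$, and the question is how large the resulting semidefinite program has to be.

Bliman [5] eliminated the parameters in turn by repeated use of the KYP lemma, and obtained a convergent sequence of relaxations. The sum-of-squares methods of Lasserre [14] and Parrilo [17], and their matrix version [21], give other such sequences. The kernel method of [2, 9] shows that degree $O(\varepsilon^{-1/2})$ is enough, which for two parameters means an LMI of order $O(\varepsilon^{-1})$. Applying the KYP lemma in one parameter and a grid in the other gives order $O(\varepsilon^{-1/2})$.

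Sharp degree bounds for sums of squares have recently been announced [6, 23], but they concern one type of relaxation. Other constructions can be far smaller than those first thought of: the disk has polyhedral approximations of size $O(\log(1/\varepsilon))$ once auxiliary variables are allowed [4]. The lower bounds of [10, 15] do cover arbitrary semidefinite programs, but they measure growth with the dimension of the problem.

In this paper the dimensions are fixed, $\varepsilon$ tends to zero, and all semidefinite relaxations compete. We show that *the optimal exponent for two parameters is $1/3$*. Order $O(\varepsilon^{-1/3-\eta})$ suffices for every fixed matrix order and degree, and no exponent below $1/3$ suffices for all matrix orders, even in degree two. In particular, both methods above can be improved by a power of $\varepsilon$, while an approximate two-dimensional KYP lemma of polylogarithmic size is impossible. We know of no earlier exact determination of such an exponent for a class of problems without exact semidefinite representation.

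Size means the order of the LMI, as is usual for semidefinite lifts [12], and we make no claim on running times. The exponent in the lower bound tends to $1/3$ as the matrix order grows; we do not determine the exponent for each individual order.

Notations are fixed in §2. The main result (Theorem 1) is stated in §3, where its lower bound is proved. The upper bound comes from two representation results, Theorems 4 and 5, established in §4. Consequences for robust semidefinite programs are drawn in §5 (Corollaries 6 and 7). An algebraic lemma is deferred to the Appendix.

## 2 Notations

We write $\mathcal S^n$ for the real symmetric matrices of order $n$, and $\mathcal S^n_+$ for the positive semidefinite ones. The transpose and conjugate transpose of $A$ are $A^T$ and $A^H$. We put $A[v]=v^HAv$ and $\langle A,B\rangle=\operatorname{tr}AB$. The operator norm is $\|\cdot\|$ and the Frobenius norm is $\|\cdot\|_F$. The square $[-1,1]^2$ is denoted $\square$.

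A *spectrahedral shadow of size $N$* is a set $\{g:\exists y,\ \mathcal L(g,y)\succeq0\}$, where $\mathcal L$ is an affine map with values in $\mathcal S^N$, and where $(g,y)$ may be restricted to an affine subspace. Affine preimages do not increase the size, and sizes add under intersection.

The letters $C,c$ and the symbol $O(\cdot)$ involve positive constants which depend only on the matrix order, the degree, and the fixed quantities called $\eta$ and $p$ below. They never depend on $\varepsilon$, on the integer $M$, or on the coefficients of the polynomial under study.

## 3 Positiveness criteria for matrix-valued polynomials

Consider the space of polynomial maps $G:\mathbb R^2\to\mathcal S^n$ of degree at most $k$ in each variable. For $0<\varepsilon\le1/2$, an *$\varepsilon$-relaxation* is a spectrahedral shadow $\mathcal K$ in this space such that

$$\varepsilon I\preceq G\preceq I\text{ on }\square\quad\Longrightarrow\quad G\in\mathcal K\quad\Longrightarrow\quad G\succeq0\text{ on }\square.\tag{1}$$

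Let $N_{n,k}(\varepsilon)$ be the least size of an $\varepsilon$-relaxation. Our main result is the following.

**Theorem 1.**

*(i) For all $n,k$ and all $\eta>0$, one has $N_{n,k}(\varepsilon)\le C\varepsilon^{-1/3-\eta}$.*

*(ii) Let $p>32$ be an integer, $n\ge2p^2+9p+8$ and $k\ge2$. Then $N_{n,k}(\varepsilon)\ge c\,\varepsilon^{-(1-32/p)/3}$.* ■

Part (i) is proved in §4. Part (ii) uses the translates of one matrix, which is of the type of Luttinger's spin $3/2$ Hamiltonians [16]. Evaluated on a sum of two functions of one variable, this matrix produces a peak localized in both variables.

**Lemma 2.** *Let $t>0$ and $\phi(s)=t^2/(t^2+s^2)$. There are a polynomial map $H:\mathbb R^2\to\mathcal S^8_+$ of total degree two, with $\|H(y)\|\le4(t^2+|y|^2)$, and maps $\alpha_1,\alpha_2:\mathbb R\to\mathbb C^8$, such that*

$$|\alpha_j(s)|^2=4\phi(s),\qquad H(y)[\alpha_1(y_1)+\alpha_2(y_2)]=48\,t^2\phi(y_1)\phi(y_2).\tag{2}$$

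■

*Proof.* We first build a Hermitian matrix of order four. Put $\omega=y_1+it$ and

$$f_1=(-\sqrt3\,\omega,\ 2y_2,\ \bar\omega,\ 0)^T,\qquad f_2=(0,\ -\omega,\ 2y_2,\ \sqrt3\,\bar\omega)^T.$$

These vectors are orthogonal, with squared norm $4(t^2+|y|^2)$. Hence

$$H_0=4(t^2+|y|^2)I-f_1f_1^H-f_2f_2^H$$

is positive semidefinite and annihilates both. With $\tau=2it$, we have $f_j=\bar\omega b_j+d_j$, where

$$b_1=(-\sqrt3,0,1,0)^T,\quad b_2=(0,-1,0,\sqrt3)^T,\quad d_1=(-\sqrt3\tau,2y_2,0,0)^T,\quad d_2=(0,-\tau,2y_2,0)^T.$$

Let $(\lambda_1,\lambda_2)=(\tau,2y_2)/(4t^2+4y_2^2)$. Comparing coordinates gives $e_3=\lambda_1d_1+\lambda_2d_2+\phi(y_2)b_1$. Define

$$\alpha_1(y_1)=(\tau/\bar\omega)\,e_3,\qquad\alpha_2(y_2)=\tau(\lambda_1b_1+\lambda_2b_2).$$

Their squared norms are $4\phi(y_1)$ and $4\phi(y_2)$, and

$$\alpha_1+\alpha_2=(\tau/\bar\omega)\big(\lambda_1f_1+\lambda_2f_2+\phi(y_2)b_1\big).$$

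From $f_1^Hb_1=4y_1-2it$ and $f_2^Hb_1=2y_2$ we get $H_0[b_1]=12(t^2+y_2^2)$. This proves (2) for $H_0$. To finish, take

$$H=\begin{pmatrix}\operatorname{Re}H_0&-\operatorname{Im}H_0\\ \operatorname{Im}H_0&\operatorname{Re}H_0\end{pmatrix}$$

and replace $\alpha_j$ by $(\alpha_j,-i\alpha_j)/\sqrt2$. $\square$

For an integer $M\ge2$, let $t=1/M$ and $Z=\{t,2t,\dots,1\}^2$, and let $H$ be given by Lemma 2. The next lemma bounds the size of certificates that are linear in the test vector. Its last step is the usual estimate for the rank of a perturbed identity matrix [1].

**Lemma 3.** *For $\delta,a\in Z$, let $\Lambda_\delta:\mathbb R^8\to\mathbb R^{q\times N}$ be linear maps and let $B_a\in\mathcal S^N_+$. Suppose that, for all $u\in\mathbb R^8$,*

$$c_1H(\delta-a)[u]-\varepsilon'|u|^2\ \le\ \|\Lambda_\delta(u)B_a^{1/2}\|_F^2\ \le\ c_2H(\delta-a)[u]+\varepsilon'|u|^2,\tag{3}$$

*where $c_1,c_2>0$ and $0\le\varepsilon'\le c_1t^2$. Then $N\ge c\,M/(1+\varepsilon'M^3)$, with $c$ depending only on $c_1,c_2$.* ■

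*Proof.* All the data are real, so (3) extends to $u\in\mathbb C^8$ by adding the inequalities for the real and imaginary parts. Take independent centered Gaussian vectors $\xi_\delta\in\mathbb R^q$ and $\beta_a\in\mathbb R^N$, with covariances $I$ and $B_a$. Form the matrix of order $M^2$

$$X_{\delta,a}=\xi_\delta^T\Lambda_\delta\big(\alpha_1(\delta_1-a_1)\big)\beta_a+\xi_\delta^T\Lambda_\delta\big(\alpha_2(\delta_2-a_2)\big)\beta_a.$$

In the first summand, the columns with a given value of $a_1$ depend linearly on $\beta_a$, so they span at most $N$ dimensions. The same holds for the second summand and $a_2$. Hence $\operatorname{rank}X\le2MN$.

Now $\mathbb E|X_{\delta,a}|^2$ is the middle term of (3) for $u=\alpha_1+\alpha_2$. Since $\sum_{j\in\mathbb Z}\phi(jt)\le4$, relation (2) gives

$$\mathbb E\|X\|_F^2\le CM^2(t^2+\varepsilon'M).$$

On the diagonal $|u|^2\le16$, so $\mathbb E|X_{a,a}|^2\ge32c_1t^2$. The Gaussian fourth-moment bound, applied twice, gives $\mathbb E|X_{a,a}|^4\le9(\mathbb E|X_{a,a}|^2)^2$. Thus $\mathbb E|X_{a,a}|\ge ct$ by Hölder's inequality.

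Finally, $\sum_a|X_{a,a}|$ is at most the nuclear norm of $X$, hence at most $(2MN)^{1/2}\|X\|_F$. Taking expectations, we obtain $M^4t^2\le CM^3N(t^2+\varepsilon'M)$, which is the claim. $\square$

*Proof of Theorem 1 (ii).* Taking preimages under $G\mapsto\operatorname{diag}(G,I)$, we may assume $k=2$ and $n=8+p\nu$, where $\nu=2p+9$. We may also assume that $\varepsilon$ is small. Put

$$M=\lfloor\varepsilon^{-1/3}\rfloor,\qquad L=M^{4/p}.$$

Let $\mathcal K$ be an $\varepsilon$-relaxation of size $N_0$. We suppose $N_0<M$, since otherwise there is nothing to prove.

The certificates provided by $\mathcal K$ depend on the test vector in an arbitrary way, and the work consists in making this dependence linear. There are four steps.

1. Duality gives a bounded factorization of $G(\delta)[v]$.
2. We average it over most coordinates of $v$, in $p$ rounds, extracting a smooth square at each round.
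3. The average is shown to be almost the square of a polynomial in the remaining coordinates.
4. The linear part of this polynomial satisfies (3).

• **1.** We use the factorization argument of [12], with a rescaling in the manner of [8]. Restrict the pencil $\mathcal L$ defining $\mathcal K$ to the affine hull of its feasible set, and compress it to its range at a relative interior point. It is then strictly feasible.

For $\delta\in Z$ and $v\in[-n,n]^n$, the linear form $G\mapsto G(\delta)[v]$ is nonnegative on $\mathcal K$. By semidefinite duality it equals $\langle A,\mathcal L(G,y)\rangle$ plus a nonnegative constant, for some $A\succeq0$. Appending a block of order one for the constant, we get positive semidefinite matrices of order $N\le N_0+1$ with

$$G(\delta)[v]=\langle A(\delta,v),B_G\rangle\qquad(G\in\mathcal K).\tag{4}$$

The matrices $A(\delta,v)$ are bounded, by strict feasibility. Chosen of least Frobenius norm, they are semialgebraic, hence measurable, in $v$.

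Compress all matrices to the sum of the ranges of the $A(\delta,v)$. Let $A_*$ maximize the determinant on the closed convex hull of the $A(\delta,v)$. After a congruence and its dual, $A_*=I$. Optimality gives $\operatorname{tr}A(\delta,v)\le N$, and (4) gives $\operatorname{tr}B_G\le C$ whenever $G\preceq I$ on $\square$. Dividing $A$ by $N$ and multiplying $B_G$ by $N$, we keep (4) and obtain, for such $G$,

$$0\preceq A(\delta,v)\preceq I,\qquad\operatorname{tr}B_G\le CM.\tag{5}$$

• **2.** Approximating an averaged positive matrix function by a square of low complexity is an idea used on the Boolean cube in [15, 24]. Here the smoothing comes from the Fourier argument of velocity averaging [11].

Let $\Omega=[0,1]^\nu$, and write $v=(u,w_1,\dots,w_p)\in\mathbb R^8\times\Omega^p$. Let $F_0=A$, extended by zero for $u\notin[-n,n]^8$. Suppose that $F_{j-1}(\delta,u,w_j,w')$ has been defined, where $w'=(w_{j+1},\dots,w_p)$. For a matrix $R_j\in[0,1]^{8\times\nu}$ to be chosen, put

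$$\Phi_j(\delta,u,w')=\int_\Omega F_{j-1}(\delta,u+R_jw_j,w_j,w')\,dw_j,$$

$$S_j=\Phi_j(\Phi_j+L^{-1}I)^{-1/2},\qquad F_j=\Phi_j(\Phi_j+L^{-1}I)^{-1}.$$

All these matrices lie between $0$ and $I$, and vanish for $|u|>C$. Moreover

$$\Phi_j=S_j^2+L^{-1}F_j.\tag{6}$$

Fix $(\delta,w')$. The Fourier transform of $\Phi_j$ in $u$ is $\hat\Phi_j(\xi)=\hat F_{j-1}(\xi,-R_j^T\xi)$, where $F_{j-1}$ is extended by zero and transformed in $(u,w_j)$. If $R_j$ is uniformly distributed, the density of $R_j^T\xi$ is at most $|\xi|_\infty^{-\nu}$. By Plancherel's theorem, the quantity

$$\mathcal E_j(\delta,w')=\int_{\mathbb R^8}|\xi|^\nu\,\|\hat\Phi_j(\xi)\|_F^2\,d\xi$$

therefore has expectation at most $CN\le CM$. We fix $R_j$ such that $\sum_{\delta\in Z}\int\mathcal E_j\,dw'\le CM^3$. Call $(\delta,w')$ *good* if $\mathcal E_j(\delta,w')\le M^7$. For each $\delta$, the other $w'$ form a set of measure $O(M^{-4})$.

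For a good pair, split $\Phi_j$ by a smooth Fourier cutoff at frequency $L$, and consider a derivative in $u$ of order $l\le p$. The low frequencies contribute at most $CL^l$ in operator norm, because $\|\Phi_j\|\le1$. By the Cauchy-Schwarz inequality, the high frequencies contribute at most

$$CM^{7/2}\Big(\int_{|\xi|\ge L}|\xi|^{2l-\nu}d\xi\Big)^{1/2}\le CM^{7/2}L^{l-p-1/2}\le CL^l.$$

So $\Phi_j$ agrees for almost every $u$ with a $C^p$ function, whose derivatives of order $l$ are $O(L^l)$.

Next, differentiate the formula

$$(\Phi_j+L^{-1}I)^{-1/2}=\frac1\pi\int_0^\infty s^{-1/2}\big(\Phi_j+(L^{-1}+s)I\big)^{-1}ds.$$

A derivative of order $l$ of the resolvent has norm at most $CL^{2l}(L^{-1}+s)^{-1}$. Thus $S_j$ has a $C^p$ version $\tilde S_j$, of norm at most one, whose derivatives of order $l\ge1$ are $O(L^{2l+1/2})=O(L^{3l})$. For pairs that are not good, set $\tilde S_j=0$.

• **3.** For $|u|\le1$, let

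$$\bar A(\delta,u)=\int_{\Omega^p}A\Big(\delta,\big(u+\textstyle\sum_jR_jw_j,\ w_1,\dots,w_p\big)\Big)\,dw.$$

Iterating (6), and using $L^{-p}=M^{-4}$, we find for almost every such $u$

$$\bar A(\delta,u)=\sum_{j=1}^pL^{1-j}\int\tilde S_j\Big(\delta,u+\sum_{i>j}R_iw_i,w'\Big)^2dw'+O(M^{-4}).$$

Restrict to $|u|\le L^{-4}$, and replace each $\tilde S_j$ in this formula by its Taylor polynomial of degree $p-1$ at $u=0$. The error is $O((L^3L^{-4})^p)=O(M^{-4})$.

The resulting sum of integrals has the form $T_\delta(u)^TT_\delta(u)$, where $T_\delta$ is a real matrix polynomial of degree less than $p$ with $N$ columns: it suffices to factor the Gram matrix of the Taylor coefficients. Therefore

$$T_\delta(u)^TT_\delta(u)=\bar A(\delta,u)+O(M^{-4})\quad\text{for almost every }|u|\le L^{-4}.\tag{7}$$

• **4.** Let $R=(I_8,-R_1,\dots,-R_p)$. For $a\in Z$, put

$$G_a(\delta)=c_0R^TH(\delta-a)R+\varepsilon I,$$

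where $c_0>0$ depends only on $n$ and ensures $G_a\preceq I$ on $\square$. Then $G_a\in\mathcal K$ by (1). Write $B_a=B_{G_a}$. Every vector $v$ in the integral defining $\bar A(\delta,u)$ satisfies $Rv=u$. Hence (4), (5), (7) and $\varepsilon\le M^{-3}$ give

$$\|T_\delta(u)B_a^{1/2}\|_F^2=c_0H(\delta-a)[u]+O(M^{-3}).$$

By continuity this holds for every $|u|\le L^{-4}$.

Fix a unit vector $u$. Put $f(s)=T_\delta(sL^{-4}u)B_a^{1/2}$ and $\lambda=L^{-4}(c_0H(\delta-a)[u])^{1/2}$. Then

$$\|f(s)\|_F=|s|\lambda+O(M^{-3/2})\qquad(|s|\le1).$$

As $f$ has degree less than $p$, both $f'$ and $f''$ are $O(\lambda+M^{-3/2})$ on $[-1,1]$. In the other direction, Taylor's formula gives for $0<s\le1$

$$s\|f'(0)\|_F\ge s\lambda-CM^{-3/2}-Cs^2\lambda.$$

With $s$ a small constant, this yields $\|f'(0)\|_F\ge\lambda/2-CM^{-3/2}$.

Let $\Lambda_\delta$ be the linear part of $T_\delta$, so that $f'(0)=L^{-4}\Lambda_\delta(u)B_a^{1/2}$. We have proved (3) with $\varepsilon'=CL^8M^{-3}$. Since $p>32$, we have $\varepsilon'\le c_1M^{-2}$ for large $M$. Lemma 3 then gives $N\ge cML^{-8}=cM^{1-32/p}$, and (ii) follows. $\square$

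## 4 Representation results for matrix-valued polynomials in two variables

Let $\mathcal P_{n,d}$ be the set of polynomial maps $F:\mathbb R^2\to\mathcal S^n_+$ of total degree at most $d$, whose coefficients have norm at most one.

On each line of a parallel family, $F$ has a polynomial factorization. We need to control how the factor varies from one line to the next. The outer spectral factor is not regular enough: for $z^4+s^2$, one of its coefficients has modulus $\sqrt{2|s|}$. A Lipschitz factor does exist if the direction of the lines is chosen suitably.

**Theorem 4.** *There are a finite set $\Theta\subset[0,1]$ and an integer $q$, depending only on $n,d$, with the following property. For every $F\in\mathcal P_{n,d}$, there exist $\theta\in\Theta$ and real-analytic maps $W_0,\dots,W_d:\mathbb R\to\mathbb C^{n\times q}$ such that $W(s,z)=\sum_jW_j(s)z^j$ satisfies*

$$F(s+\theta z,z)=W(s,z)W(s,z)^H\quad(s,z\in\mathbb R),\qquad\|W_j'(s)\|\le C\quad(|s|\le3).$$

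*Moreover, for each $p\ge1$, there is a set $\Sigma$ of at most $C$ points such that*

$$\|W_j^{(p)}(s)\|\le C\operatorname{dist}(s,\Sigma)^{1-p}\qquad(s\in[-3,3]\setminus\Sigma).\tag{8}$$

■

*Proof.* By Lemma 8 in the Appendix, we have on $\mathbb R^2$

$$h_1\cdots h_r\,F=PP^H,\qquad h_l(x)=l^2(x_1-a_{l1})^2+(x_2-a_{l2})^2+t_l^2,\tag{9}$$

where $a_l\in\mathbb R^2$, $t_l>0$, and $P$ is a complex $n\times q$ polynomial matrix. The numbers $r$, $q$ and $\deg P$ are bounded in terms of $n,d$. No bound is available on $a_l$, $t_l$ or the coefficients of $P$, and none will be used.

We locate the zeros of the $h_l$ on the lines, choose the direction, remove the zeros one at a time, and finally estimate the result.

• **1.** The complex conic $h_l=0$ is parametrized by

$$\gamma_l(w)=a_l+\Big(\frac{w+t_l^2/w}{2il},\ \frac{w-t_l^2/w}{2}\Big),\qquad w\ne0.$$

For $\theta\in[0,1]$ and $s\in\mathbb R$, put

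$$\kappa_l=1+il\theta,\qquad\sigma_l=s+\theta a_{l2}-a_{l1},\qquad\rho_l=(l^2\sigma_l^2+|\kappa_l|^2t_l^2)^{1/2}.$$

Solving a quadratic equation gives

$$h_l(s+\theta z,z)=|\kappa_l|^2(z-z_l)(z-\bar z_l),\qquad z_l=a_{l2}+\frac{-l^2\theta\sigma_l+i\rho_l}{|\kappa_l|^2}.$$

Thus $\operatorname{Im}z_l$ is comparable to $\rho_l$, and $|z_l'|\le C$, where primes denote derivatives in $s$. The point $(s+\theta z_l,z_l)$ equals $\gamma_l(w_l)$, with

$$w_l=i(\rho_l+l\sigma_l)/\bar\kappa_l,\qquad w_l'/w_l=l/\rho_l.\tag{10}$$

So $w_l$ moves along the ray of argument $\pi/2+\arctan(l\theta)$.

• **2.** For each $l$, consider the following Laurent polynomials in $w$: the minors of $P\circ\gamma_l$ that do not vanish identically, and the $h_j\circ\gamma_l$ for $j\ne l$. The latter are nonzero, as the coefficients computed below show. They do not depend on $\theta$. Their total number of nonzero roots, over all $l$, is less than an integer $T=T(n,d)$.

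Let $\Theta=\{1/T,2/T,\dots,1\}$. If $c$ is small, each root lies within angle $c$ of the corresponding ray for at most one $\theta\in\Theta$. Choose a $\theta$ for which this never happens. Then $|w_l-w|\ge c(|w_l|+|w|)$ for each such root $w$. Factoring any of the Laurent polynomials $f=\sum f_mw^m$ attached to $l$, we deduce

$$|f(w_l)|\ge c\sum_m|f_m||w_l|^m\qquad\text{for all }s.\tag{11}$$

This has two consequences. First, $P(\gamma_l(w_l))$ has constant rank. By (10) and (11), each of its nonzero minors has logarithmic derivative $O(1/\rho_l)$. The Plücker coordinates of its row space are such minors. Since the Plücker map embeds the compact Grassmannian smoothly,

$$\ker P(s+\theta z_l,z_l)\text{ moves in the Grassmannian with speed }O(1/\rho_l).\tag{12}$$

Second, for $f=h_j\circ\gamma_l$ with $j\ne l$, one computes

$$f_2=\tfrac14(1-j^2/l^2),\qquad f_{-2}=t_l^4f_2,\qquad f_0=h_j(a_l)-\tfrac12(1+j^2/l^2)t_l^2.$$

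Since $|w_l|+t_l^2/|w_l|=2\rho_l/|\kappa_l|$ and $t_l\le\rho_l$, inequality (11) gives

$$|z_l-z_j|\,|z_l-\bar z_j|\ge c\big(\rho_l^2+h_j(a_l)\big).$$

On the other hand, $|z_l-a_{l2}|\le C\rho_l$ and $|\kappa_j||a_{l2}-\bar z_j|=h_j(a_l+(\sigma_l,0))^{1/2}$. The function $h_j^{1/2}$ is $j$-Lipschitz, so $|z_l-\bar z_j|^2\le C(\rho_l^2+h_j(a_l))$. Combining the two estimates,

$$|z_l-z_j|\ge c\,|z_l-\bar z_j|\ge c\,(\rho_l+\rho_j)\qquad(j\ne l).\tag{13}$$

• **3.** We remove the zeros by elementary Blaschke-Potapov factors [18]. Let $P_0(z)=P(s+\theta z,z)/\prod_l|\kappa_l|$. Suppose that $P_{l-1}$ is polynomial in $z$ and satisfies

$$P_{l-1}(z)P_{l-1}(\bar z)^H=F(s+\theta z,z)\prod_{j\ge l}(z-z_j)(z-\bar z_j).\tag{14}$$

For $l=1$ this is (9). Let $\Pi_l$ be the orthogonal projector onto $\ker P_{l-1}(z_l)$, and put

$$P_l(z)=P_{l-1}(z)\Big(\frac{\Pi_l}{z-z_l}+\frac{I-\Pi_l}{z-\bar z_l}\Big)=\frac{P_{l-1}(z)B_l(z)}{z-\bar z_l},\qquad B_l(z)=I+\frac{z_l-\bar z_l}{z-z_l}\Pi_l.$$

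There is no pole at $z_l$, by definition of $\Pi_l$. There is none at $\bar z_l$ either, because (14) at $z=z_l$ gives $P_{l-1}(\bar z_l)(I-\Pi_l)=0$. So $P_l$ is polynomial in $z$, and it satisfies (14) with $l+1$ in place of $l$. Thus $W=P_r$ factors $F$, and its degree in $z$ is at most $d/2$.

We claim that $\Pi_l$ is analytic in $s$ and

$$\|\Pi_l'\|\le C/\rho_l.\tag{15}$$

Assume this for all $j<l$. By (13), each $B_j(z_l)$ is bounded and has a bounded inverse. Its total derivative in $s$ has norm at most

$$C\,\frac{1+\rho_j\|\Pi_j'\|}{\rho_j+\rho_l}\le\frac C{\rho_l}.$$

Now $\ker P_{l-1}(z_l)=\big(B_1(z_l)\cdots B_{l-1}(z_l)\big)^{-1}\ker P_0(z_l)$. The matrix acting here stays in a fixed compact set of invertible matrices. Hence (15) follows from (12).

• **4.** Fix $|s_0|\le3$. Among the integers $0,\dots,d+2r$, at least $d+1$ lie at distance at least one from every $z_l(s_0)$. Let $z$ be one of them, and write

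$$W(s,z)=\frac{P_0(z)}{\prod_l(z-\bar z_l)}\,B_1(z)\cdots B_r(z).$$

The $B_l(z)$ are unitary. Their derivatives at $s_0$ are bounded, by (15) and $\rho_l\le C|z-z_l|$. For $|s-s_0|\le1$, relation (14) and $|z_l'|\le C$ give

$$\|P_0(z)\|\le C\prod_l|z-z_l(s_0)|.$$

As $P_0(z)$ is a polynomial of bounded degree in $s$, its derivative at $s_0$ obeys the same bound. Consequently $\|\partial_sW(s_0,z)\|\le C$, and interpolation in $z$ gives $\|W_j'(s_0)\|\le C$.

For (8) we use a monotonicity argument as in [13]. The real and imaginary parts of the entries of the $W_j$ are semialgebraic functions, defined by formulas of bounded complexity in which the data of (9) are parameters. By uniform finiteness [7], there is a set $\Sigma$ of at most $C$ points, containing $\pm3$, such that the first $p+1$ derivatives of each of these functions $f$ have constant sign between consecutive points of $\Sigma$.

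Let $2\le m\le p$ and $\Delta=\operatorname{dist}(s,\Sigma)$. By monotonicity, $|f^{(m)}|\ge|f^{(m)}(s)|$ on one of the two segments of length $\Delta/2$ ending at $s$. Hence $|f^{(m)}(s)|\le4\Delta^{-1}\sup|f^{(m-1)}|$, the supremum being taken on that segment. Induction on $m$ proves (8). $\square$

Away from boundedly many lines, the factor $W$ can be resolved on strips of width about $\varepsilon^{1/3}$. Near those lines it needs a correction, which is small because $W$ is Lipschitz. A small correction does not have to be localized exactly in its strip, so all the strips can share the functions that describe it. This is the source of the next result.

**Theorem 5.** *For all $n,d$, $\eta>0$ and $0<\varepsilon\le1/2$, there is a complex vector space $V$ of functions on $\square$, of dimension at most $C\varepsilon^{-1/3-\eta}$, such that every $F\in\mathcal P_{n,d}$ has a finite representation*

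$$F(x)+\varepsilon I=\sum_jg_j(x)g_j(x)^H\quad(x\in\square),\qquad g_j\in V^n.\tag{16}$$

■

*Proof.* Let $\eta\le1$, $M\ge4$ and $L=\lceil M^\eta\rceil$. We construct a space of dimension $O(L^2M\log M)$ for which (16) holds with $\varepsilon=CLM^{-3}$. The space contains the constants, so it also serves for larger $\varepsilon$. As $\eta$ is arbitrary, the theorem will follow.

It is enough to build one space for each $\theta\in\Theta$ and to add these spaces. Fix $\theta$, and use the coordinates $s=x_1-\theta x_2\in[-2,2]$ and $z=x_2\in[-1,1]$. Fix an integer $p\ge\max(d,3/\eta)$. Let $J$ be the least integer with $L^J\ge L\sqrt M$; then $J\le C$ and $L^J\le L^2\sqrt M$.

• **1.** We first define the space. Partition $[-2,2]$ into $M$ equal cells. Describe $s$ by the index $a$ of its cell and by an affine coordinate $e\in[-1,1]$ in that cell. For $0\le j\le J$, let $\mathcal B_j$ be the space of functions of $(e,z)$ which are polynomial, of degree at most $2p$ in each variable, when $e$ stays in one of $L^j$ equal subintervals.

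For $1\le j\le J$, let $\tau_j=\min(1,L^{j-1}/\sqrt M)$. Choose unit vectors $\varphi_{j,1},\dots,\varphi_{j,M}\in\mathbb R^{q_j}$ such that

$$|\varphi_{j,a}^T\varphi_{j,b}|\le\tau_j\quad(a\ne b),\qquad q_j\le C\tau_j^{-2}\log M.$$

Normalized random sign vectors have this property with positive probability, by Hoeffding's inequality.

Let $\mathcal X$ be the set of unimodular functions of $a$. Let $\mathcal Y$ be the set of functions of $(e,z)$ of the form

$$\chi\,\exp\big(i(l\arccos\tilde e+l'\arccos z)\big),\qquad l,l'\in\mathbb Z,\ |l|,|l'|\le2p.$$

Here $\tilde e\in[-1,1]$ is the affine coordinate of $e$ in its subinterval of level $J$, and $\chi$ is unimodular and constant on each such subinterval.

Let $V$ be spanned by:

- the products of a function of $a$ and an element of $\mathcal B_0$;
- for $1\le j\le J$, the products of a coordinate of $a\mapsto\varphi_{j,a}$ and an element of $\mathcal B_j$;
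- the set $\mathcal Y$.

This space does not depend on $F$. It contains $\mathcal X$, and

$$\dim V\le C\Big(M+\sum_{j=1}^Jq_jL^j+L^J\Big)\le CL^2M\log M.$$

• **2.** Let $F$ be a polynomial to which Theorem 4 assigns the direction $\theta$. We regard it as a function of $(s,z)$. Put $\mu=M^{-3/2}$, and let $U=W*\psi_\mu$ be the convolution of $W$ in $s$ with a smooth even probability density, rescaled to be supported in $[-\mu,\mu]$.

The difference $(WW^H)*\psi_\mu-UU^H$ is a covariance matrix, of norm $O(\mu^2)$ because $W$ is Lipschitz. Also $F*\psi_\mu-F=O(\mu^2)$. Hence

$$F-UU^H=O(M^{-3}),\qquad\|\partial_sU\|\le C,\qquad\|\partial_s^pU\|\le C\mu^{1-p}.\tag{17}$$

Let $U_j$ be the piecewise Lagrange interpolant of $U$ in $s$, at $p$ equally spaced nodes on each of the $ML^j$ intervals of level $j$. By (17),

$$\|U_j-U_{j-1}\|\le\frac C{ML^{j-1}},\qquad\|U-U_J\|\le C(ML^J)^{-p}\mu^{1-p}\le CL^{-p}\le CM^{-3}.\tag{18}$$

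Call a cell *singular* if it is within distance $L/M$ of $\Sigma$, and *regular* otherwise. There are $O(L)$ singular cells. On a regular cell, (8) gives

$$\|U-U_0\|\le CM^{-p}(L/M)^{1-p}\le CM^{-3}.\tag{19}$$

• **3.** Let $D_{b,j}(e,z)$ be the restriction of $U_j-U_{j-1}$ to cell $b$, viewed as a function of $(e,z)$. Define

$$g_b=\mathbf 1_{a=b}\,U_0\quad(b\text{ regular}),\qquad g_b=\mathbf 1_{a=b}\,U_0+\sum_{j=1}^J(\varphi_{j,a}^T\varphi_{j,b})\,D_{b,j}(e,z)\quad(b\text{ singular}).$$

These matrices have entries in $V$, and for singular $b$ we have $g_b=U_J$ on cell $b$. The remainder $R=F-\sum_bg_bg_b^H$ equals

$$\begin{aligned}R={}&\mathbf 1_{a\text{ regular}}\,(F-U_0U_0^H)+\sum_{b\text{ singular}}\mathbf 1_{a=b}\,(F-U_JU_J^H)\\&-\sum_{b\text{ singular}}\ \sum_{j,j'=1}^J\mathbf 1_{a\ne b}\,(\varphi_{j,a}^T\varphi_{j,b})(\varphi_{j',a}^T\varphi_{j',b})\,D_{b,j}D_{b,j'}^H.\end{aligned}$$

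Every term is $O(M^{-3})$, by (17)–(19) and the bound $\tau_j\|D_{b,j}\|\le CM^{-3/2}$. Expand the first term in the monomials in $e,z$. Each of the other terms is already the product of a function of $a$ and a function of $(e,z)$. So every entry of $R$ is a sum of $O(L)$ products $\alpha(a)\beta(e,z)$, with

$$|\alpha|\le1,\qquad\beta\in\mathcal B_J,\qquad|\beta|\le CM^{-3}.$$

• **4.** It remains to represent $R$ exactly. Any complex number of modulus at most one is the mean of two unimodular numbers. Hence $\alpha$ is the mean of two elements of $\mathcal X$. Expanding $\beta$ in Chebyshev polynomials on each subinterval, we see likewise that $\beta$ is a nonnegative combination of elements of $\mathcal Y$, of total weight $O(M^{-3})$. Thus

$$R=\sum_m\lambda_mX_mY_m\,u_mv_m^T,\qquad\lambda_m\ge0,\qquad\lambda:=\sum_m\lambda_m\le CLM^{-3},$$

where $X_m\in\mathcal X$, $Y_m\in\mathcal Y$, and $u_m,v_m$ are coordinate vectors of $\mathbb R^n$.

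Put $f_m=X_mu_m+\bar Y_mv_m$, which belongs to $V^n$. Since $R$ is Hermitian,

$$R+\lambda I=\frac12\sum_m\lambda_mf_mf_m^H+\sum_m\lambda_m\Big(I-\frac{u_mu_m^T+v_mv_m^T}2\Big).$$

The last sum is a constant positive semidefinite matrix. Adding $\sum_bg_bg_b^H$ gives (16). $\square$

*Proof of Theorem 1 (i).* To $G$ associate the polynomial

$$F_G(x)=(1+x_1^2)^k(1+x_2^2)^k\,G\Big(\frac{2x_1}{1+x_1^2},\frac{2x_2}{1+x_2^2}\Big).$$

The substitution maps both $\mathbb R^2$ and $\square$ onto $\square$. If $\varepsilon I\preceq G\preceq I$ on $\square$, then $(F_G-\varepsilon I)/C_0\in\mathcal P_{n,4k}$ for a constant $C_0\ge1$.

Take $V$ from Theorem 5, with accuracy $\varepsilon/C_0$. Let the vector $v(x)$ list the real and imaginary parts of a basis of $V$, and define

$$\mathcal K=\big\{G:\ \exists Q\succeq0,\ \ F_G(x)=(v(x)\otimes I_n)^TQ\,(v(x)\otimes I_n)\ \text{ for all }x\in\square\big\}.$$

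The identity defines a linear subspace of pairs $(G,Q)$, so $\mathcal K$ is a spectrahedral shadow of size $2n\dim V$. The second implication in (1) is immediate. The first follows by taking real parts in (16). $\square$

**Remark 1.** *The exponent in Theorem 5 is sharp already for $n=8$ and $d=2$. Indeed, take $M=\lfloor\varepsilon^{-1/3}\rfloor$ and represent a small constant multiple of each $H(\cdot-a)$ as in (16). Lemma 3 applies with $\Lambda_\delta(u)=(v(\delta)\otimes u)^T$ and with the Gram matrices as $B_a$. It gives $\dim V\ge c\,\varepsilon^{-1/3}$.*

## 5 Robust semidefinite programming

Let $G(x,\delta)\in\mathcal S^n$ be affine in the decision variable $x$, and of degree at most $k$ in each of $\delta_1,\delta_2$. Its robust feasible set is

$$\mathcal F=\{x:\ G(x,\delta)\succeq0\text{ for all }\delta\in\square\}.$$

**Corollary 6.** *Assume that $G(x^0,\delta)\succeq\gamma I$ on $\square$ for some $x^0$ and $\gamma>0$, and that $G(x,\delta)\preceq\Gamma I$ on $\mathcal F\times\square$. Then, for $\eta>0$ and $0<\varepsilon\le1/2$, there is a spectrahedral shadow $\mathcal F_\varepsilon$ of size at most $C(\Gamma/(\gamma\varepsilon))^{1/3+\eta}$ such that*

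$$\varepsilon x^0+(1-\varepsilon)\mathcal F\ \subset\ \mathcal F_\varepsilon\ \subset\ \mathcal F.\tag{20}$$

*Conversely, for every $\eta>0$, there is one such problem, with $k=2$, for which every spectrahedral shadow satisfying (20) has size at least $c\,\varepsilon^{-1/3+\eta}$.* ■

*Proof.* For the first claim, let $\mathcal K$ be an $(\varepsilon\gamma/\Gamma)$-relaxation, and put $\mathcal F_\varepsilon=\{x:G(x,\cdot)/\Gamma\in\mathcal K\}$.

For the second, choose $p>32$ with $32/(3p)\le\eta$, and $n$ as in Theorem 1 (ii). Take as decision variable a polynomial map $X:\mathbb R^2\to\mathcal S^n$ of degree at most two in each variable. Let $G(X,\delta)=\operatorname{diag}(X(\delta),I-X(\delta))$ and $x^0=I/2$. If $\mathcal F_\varepsilon$ satisfies (20), then $\{X:X/2\in\mathcal F_\varepsilon\}$ satisfies (1), and Theorem 1 (ii) applies. $\square$

In particular, when $\mathcal F$ is bounded and has a strictly feasible point, a relaxation of size $N$ approximates the optimal value of any linear objective within $O(N^{-3+\eta})$, and its solutions are robustly feasible. Here the constant also depends on the problem.

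We end with two other parameter sets: the torus, which is the setting of frequency-domain inequalities for two-dimensional systems, and boxes of higher dimension.

**Corollary 7.**

*(i) Both parts of Theorem 1 hold for Hermitian matrix trigonometric polynomials of degree at most $k$ in each variable, with $\square$ replaced in (1) by the torus $|z_1|=|z_2|=1$.*

*(ii) On $[-1,1]^m$, for fixed $m\ge2$, $n$, $k$ and $\eta>0$, there are $\varepsilon$-relaxations of size $O(\varepsilon^{-(m-2)/2-1/3-\eta})$, the constant depending also on $m$.* ■

*Proof.* (i) The lower bound follows from the substitution $\delta=(z+\bar z)/2$ used in [5]. For the upper bound, cover the torus by the four charts $z_j=\pm(1+ix_j)/(1-ix_j)$, $x\in\square$. In each chart, multiply by $4^{-k}(1+x_1^2)^k(1+x_2^2)^k$ and pass to the associated real symmetric matrix of order $2n$. Apply Theorem 1 (i) with margin $4^{-k}\varepsilon$, and intersect the four resulting sets.

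(ii) Impose on the coefficients of $G$ constant bounds which hold whenever $0\preceq G\preceq I$ on the box. Take a grid of mesh at most $c\sqrt\varepsilon$ in the last $m-2$ parameters, with $O(\varepsilon^{-(m-2)/2})$ points. At each grid point $\delta'$, require that $G(\cdot,\delta')-\frac\varepsilon2I$ belong to an $(\varepsilon/2)$-relaxation for two parameters. If $c$ is small, multilinear interpolation between the grid points has error at most $\varepsilon/2$. These conditions therefore imply $G\succeq0$ on the box, and they hold whenever $\varepsilon I\preceq G\preceq I$. $\square$

We do not know the optimal exponent for three or more parameters.

## A Appendix

We prove here the decomposition (9). It relies on the following case of Tignol's Cassels-Pfister theorem [22], obtained by taking a matrix algebra with transposition as involution.

*Let $\mathbb K$ be a field of characteristic zero, and let $Y$ be a square matrix over $\mathbb K(x)$ such that $YY^T$ has polynomial entries. Then $YY^T=\tilde Y\tilde Y^T$ for some square matrix $\tilde Y$ over $\mathbb K[x]$.*

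**Lemma 8.** *Every $F\in\mathcal P_{n,d}$ has a decomposition (9), in which $t_l>0$ for all $l$, and $r$, $q$, $\deg P$ are bounded in terms of $n,d$.* ■

*Proof.* Let first $\mathbf R$ be any real closed field, and let $F$ be a symmetric polynomial matrix, positive semidefinite on $\mathbf R^2$. Diagonalize $F$ by congruence over $\mathbf R(x_1,x_2)$. By Artin's theorem [7], the diagonal entries are sums of squares. Hence $F=YY^T$ for a rational matrix $Y$, which we complete by zeros to a square matrix.

Apply the theorem above with $\mathbb K=\mathbf R(x_1)$ and clear denominators. We obtain

$$f(x_1)^2F=Y_1Y_1^T,\tag{21}$$

with $f$ a nonzero polynomial and $Y_1$ a polynomial matrix.

For given $n,d,D$, the existence of (21) with $\deg f$, $\deg Y_1$ and the number of columns at most $D$ is a first-order property of the coefficients of $F$. If no $D$ worked for all $F\in\mathcal P_{n,d}$, the compactness theorem would give a positive semidefinite $F$ over some real closed field with no decomposition (21) at all. So one $D=D(n,d)$ works over $\mathbb R$.

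If $f$ has a real root $\zeta$, then $Y_1$ vanishes on the line $x_1=\zeta$, and both can be divided by $x_1-\zeta$. We may thus assume that $f$ is monic without real roots. Multiplying $f$ and $Y_1$ by $1+x_1^2$, we may also assume that $f$ is not constant. Exchanging the variables gives likewise $\tilde f(x_2)^2F=Y_2Y_2^T$. For real arguments,

$$f(x_1)^2=\prod_i|x_1-\zeta_i|^2,\qquad\tilde f(x_2)^2=\prod_j|x_2-\tilde\zeta_j|^2,$$

where the $\zeta_i$ and $\tilde\zeta_j$ are not real.

Number the pairs $(i,j)$ by $l=1,\dots,r$, and put

$$h_l=l^2|x_1-\zeta_i|^2+|x_2-\tilde\zeta_j|^2.$$

These polynomials have the form required in (9), with $t_l>0$.

Expand $h_1\cdots h_r$. Each term selects one of the two summands for every pair $(i,j)$. If for every $i$ the first summand is selected at least once, the term is a multiple of $f^2$. Otherwise, for some $i$, the second summand is selected for every $j$, and the term is a multiple of $\tilde f^2$. In both cases the quotient is the squared modulus of a complex polynomial $g$. The product of this term with $F$ is therefore $(gY_1)(gY_1)^H$ or $(gY_2)(gY_2)^H$. Placing these $2^r$ factors side by side gives $P$. $\square$
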